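# Is More Accurate Still Accurate Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

If a numerical approximation is adequate at a learning state, does it remain adequate when its error is scaled down? We study this question for von Mises–Fisher softmax cross-entropy, along a family of primitives whose errors are multiples of one fixed profile. For predictions and probabilities, adequacy has a single threshold. For the loss, the adequate set has at most two components. For the feature gradient, adequacy can be lost and regained many times, and we determine the maximum number of these reversals up to absolute constants. With $C$ classes and feature scale $\rho=\|f\|/\tau$, it is $\Theta(\min\{C^2,C+\rho\})$. If only changes of size at least $e^{-B}$ are counted, where $B\ge1+\log C$, and the feature scale is unrestricted, it is $\Theta(\min\{C^2,CB^{2/3}\})$. Both statements are limits of one law that is sharp in $C$, $\rho$ and $B$ jointly. The upper bounds combine real and complex zero counting. The lower bounds use softmax averages that stay close to a sphere and cross it quadratically often.

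## 1 Introduction

A numerical tolerance is usually stated as a threshold, below which every error is acceptable. Peng et al. [1] derive such a threshold for the special function used in von Mises–Fisher (vMF) learning. They bound the effect of a primitive error on losses, probabilities, predictions and gradients. Their bounds increase with the permitted error and can therefore be inverted.

The errors themselves need not increase. To compare the certificate with the actual gradient error, Peng et al. perturb the primitive along a fixed profile and scan the amplitude for the first violation of the budget. They note that a nonmonotone response could cross the budget between scan points, and they leave the number of crossings unbounded.

We ask: **as a primitive becomes uniformly more accurate, how many times can it switch between adequate and inadequate at one learning state?**

A classical zero count gives $O(C^2)$ switches for $C$ classes. There are reasons to expect fewer. Each class probability is unimodal along the family, and each gradient coordinate crosses a given level only $O(C)$ times. The Euclidean norm nevertheless attains the quadratic count. It needs a large feature scale and a fine resolution to do so, and we find how much of each is required.

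Our contributions are:

1. We show that adequacy reverses at most once for predictions and probabilities, and at most three times for the loss (Proposition 1).
2. We determine the maximum number of gradient reversals in terms of class count, feature scale and resolution (Theorem 2). The upper bounds improve the classical count in several regimes.
3. We construct vMF states that attain the bounds. When the feature scale is unrestricted, the construction works for the specific perturbation family scanned in [1].

## 2 Problem Setup

### 2.1 A family of paired primitives

We use the setting of [1]. In dimension $p\ge5$, put $\nu=p/2-1$. A *base pair* $(F,A)$ has $F'=A$ continuous, $A(0)=0$, $|A|\le1$, and $A(x)\to1$ as $x\to\infty$. One example is the exact pair
$$F(x)=\log I_\nu(x)-\nu\log x,\qquad A=I_{\nu+1}/I_\nu .$$
The second-order pair of [1] is another. We fix a base pair in each dimension.

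A *profile* is a function $H\in C^1[0,\infty)$ with $H'(0)=0$ and $|H'|\le1$. For $0\le b\le1$, the potential $F_b=F-bH$ has derivative error at most $b$. Decreasing $b$ shrinks this error by the same factor at every argument. The profile scanned in [1] is $H_\nu(x)=\sqrt{\nu^2+x^2}-\nu$.

A *state* consists of unit class directions $\mu_j$, concentrations $k_j\ge0$, biases $c_j$, a feature $f$, a temperature $\tau>0$ and a target $y$. Write
$$k_j\mu_j+f/\tau=r_ju_j,\qquad r_j\ge0,\quad \|u_j\|=1 .$$
The scores are $F_b(r_j)-F_b(k_j)+c_j$. Let $P(b)$ be their softmax, $\pi=P(0)$, and $L_b=-\log P_y(b)$. If $\|f\|/\tau\le\rho$, then
$$P_j(b)=\frac{\pi_je^{a_jb}}{Z(b)},\qquad Z(b)=\sum_j\pi_je^{a_jb},\qquad a_j=H(k_j)-H(r_j),\qquad |a_j|\le\rho. \tag{1}$$
The gradient error, with the factor $1/\tau$ removed, is
$$D(b):=\tau(\nabla_fL_b-\nabla_fL_0)=\sum_jP_j(b)(\xi_j+b\zeta_j), \tag{2}$$
where
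$$\xi_j=A(r_j)u_j-\sum_i\pi_iA(r_i)u_i,\qquad \zeta_j=H'(r_y)u_y-H'(r_j)u_j .$$
Thus $\|\xi_j\|,\|\zeta_j\|\le2$ and $D(0)=0$.

### 2.2 Reversals at finite resolution

Fix a budget $\epsilon>0$. A state and a profile have *$n$ reversals at resolution $B$* if there are points $b_0<\dots<b_n$ in $[0,1]$ at which $\|D\|$ is alternately at most $\epsilon$ and at least $\epsilon+e^{-B}$. For $B=\infty$ the second condition is $\|D\|>\epsilon$.

Let $N(C,\rho,B)$ be the largest such $n$ over all budgets, dimensions, profiles, and states with at most $C$ classes and $\|f\|/\tau\le\rho$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The letter $K$ denotes an absolute constant whose value may change.

## 3 From Primitive Error to Reversals of Adequacy

### 3.1 Predictions, probabilities and losses

**Proposition 1 (Few reversals).** *For every state and profile:*

- *the set of $b$ at which a given class is the unique prediction is an interval;*
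- *$\operatorname{TV}(P(b),\pi)$ is nondecreasing in $b$;*
- *$\{b:|L_b-L_0|\le\epsilon\}$ has at most two components.*

These facts follow from the exponential-family form (1). Appendix B.1 gives the proof.

### 3.2 Feature gradients

**Theorem 2 (Reversal law).** *For $C\ge2$, $\rho\ge1$ and $1+\log C\le B<\infty$,*
$$1+N(C,\rho,B)\asymp\min\left\{C^2,\;\;C+\rho,\;\;CB^{2/3},\;\;C\sqrt{B\log\!\Big(2+\frac{\rho}{C^2}\Big)},\;\;\sqrt{\rho B}+\frac{B}{\log(2+B/\rho)}\right\}.\tag{3}$$
*At unlimited resolution,*
$$1+N(C,\rho,\infty)\asymp\min\{C^2,C+\rho\}.$$
*If the feature scale is unrestricted, the order in (3) becomes $\min\{C^2,CB^{2/3}\}$. This order is attained with $H=H_\nu$ and $\epsilon=1/4$.*

The minimum in (3) separates into three regimes.

| Regime | Order of $1+N$ |
|---|---|
| $B\le\rho\le C^2$ | $\sqrt{\rho B}$ |
| $\rho\le\min\{B,C^2\}$ | $\min\{C+\rho,\ B/\log(2+B/\rho)\}$ |
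| $\rho\ge C^2$ | $C\min\{C,\ B^{2/3},\ \sqrt{B\log(2+\rho/C^2)}\}$ |

In particular, the count is linear in $C$ when $\rho\lesssim C$, however finely the response is measured. Quadratically many reversals require $\rho\gtrsim C^2$ and $B\gtrsim C^{3/2}$.

The upper bounds use only (1), (2) and $D(0)=0$.

**Proposition 3 (Upper bounds).** *Let $C\ge2$ and $\rho,B\ge1$, and write $N=N(C,\rho,B)$.*

*(a) $N\lesssim\min\{C^2,C+\rho\}$, also for $B=\infty$.*

*(b) $N\lesssim\sqrt{\rho B}+B/\log(2+B/\rho)$.*

*(c) If $B\ge1+\log C$, then $N\lesssim C\min\{B^{2/3},\sqrt{B\log(2+\rho/C^2)}\}$.*

**Why $C+\rho$ suffices.** The function $Z^2(\|D\|^2-\epsilon^2)$ contains about $C^2/2$ exponentials. Its growth in the complex plane is controlled by that of $ZD$, which contains only $C$. On the real line, the sum of squares $\|D\|^2$ has no internal cancellation. The condition $D(0)=0$ also prevents it from staying near $\epsilon^2$ on the whole interval. Jensen's formula then gives a count linear in $C+\rho$.

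**Why the exponent is $2/3$.** Consider a range of $b$ covering $S$ consecutive logarithmic scales, in which $k$ exponentials vary appreciably. Expanding the slower exponentials in Taylor series leaves about $k^2+kB/S$ terms. Jensen's formula separately limits the range to about $BS$ reversals. Together these give $k\sqrt{BS}+kB/S$, which is smallest at $S=B^{1/3}$.

Appendices B and C prove Proposition 3.

## 4 From Oscillating Sums to Learning States

**Proposition 4 (Constructions).** *There is an absolute constant $K$ such that the following hold.*

*(a) For $\rho\ge1$ and every integer $n\ge1$,*
$$N\big(2n+2,\ \rho,\ Kn\log(2+n/\rho)\big)\ge n .$$

*(b) For all real $M,d\ge1$ and $1\le S\le\sqrt d$,*
$$N\big(KMd,\ KM^2d^2e^S,\ Kd^2/S\big)\ge Md^2/2 .$$

*The states in (b) have dimension $O(d)$ and budget $1/4$. If the bound on the feature scale is dropped, their profile can be taken to be $H_\nu$.*

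Part (b) rests on stereographic projection. For a vector $Y$ and a matrix $\Gamma$,
$$\left\|\frac{(2\Gamma Y,\ \|Y\|^2-1)}{\|Y\|^2+1}\right\|^2=1+\frac{4\,Y^\top(\Gamma^\top\Gamma-I)Y}{(\|Y\|^2+1)^2}. \tag{4}$$
Suppose that $Y$ has $2d$ coordinates, each an exponential plus one. The vector on the left is then a softmax average of $O(d)$ fixed vectors. The right side contains a freely chosen small quadratic form in $Y$, and hence $d^2$ independent products of exponentials.

We take half of the exponents from an arithmetic progression and half from a geometric progression. Their pairwise sums are separated well enough to produce $d^2$ oscillations of amplitude $e^{-O(d^2/S)}$. Appendix D gives the construction, and Appendix E deduces Theorem 2.

## 5 Discussion and Scope

**What a measured threshold means.** The first crossing of the gradient budget is a valid tolerance along the chosen profile. The last adequate point of a scan need not be one. For the same reason, bisection on the actual gradient error can return a later crossing. The certificates of [1] are unaffected, because they invert monotone upper bounds.

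**Scanning at moderate feature scale.** Proposition 3(b) does not depend on $C$, and ordinary interpolation gives a scan with the same property. Let $\widehat G$ interpolate $G=ZD$ at the $n$ Chebyshev nodes of $[0,1]$. By (2),
$$\|G^{(n)}(b)\|\le Z(b)\,(4\rho^n+2n\rho^{n-1}).$$
Any two values of $Z$ on $[0,1]$ differ by a factor of at most $e^\rho$. The interpolation remainder formula therefore gives
$$\max_{[0,1]}\|D-\widehat G/Z\|\le e^\rho\,(8+4n/\rho)\,\frac{(\rho/4)^n}{n!}.$$
For a unit feature at $\tau=0.1$, 26 exact evaluations determine $D$ on all of $[0,1]$ to within $3\times10^{-11}$, for any number of classes.

**Mathematical scope.** Theorem 2 is a worst-case result for one query in exact arithmetic. Its extremal states have large concentrations and tuned biases, and we make no claim that training produces them. Sharpness in $\rho$ uses profiles adapted to the state. The dimension may grow with $C$, up to $O(C)$. We do not determine the sharp count in a fixed dimension, or for $B<1+\log C$.

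## Appendix A. Related Work

**Numerical adequacy in learning.** The vMF setting, the family $F-bH_\nu$ and the warning about missed crossings come from [1]. That paper also shows that two different error profiles can be ranked oppositely by primitive error and by loss error. We keep the profile fixed. Sao [10] studies softmax along a line through the complex zeros of its partition function, in order to bound Taylor convergence radii.

**Zeros of exponential polynomials.** The bound $O(C^2)$ is an application of the classical count in [2]. Tijdeman [3] combines a growth estimate with Jensen's formula, and Lemma 5 follows his method. Applied directly to the squared response, his theorem gives $O(C^2+\rho)$. We obtain $O(C+\rho)$ by estimating growth before squaring.

Proposition 3(b) is a standard use of Jensen's formula. It is analogous to the square-root bounds for polynomials with bounded coefficients [5] and to bounds for mixture models [6]. To our knowledge, the bound $C+\rho$, Proposition 3(c) and the matching constructions are new.

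**Sparse sums of products.** Real zeros of sums of products of sparse polynomials are studied in connection with the real τ-conjecture [7], a disproof of which is given in [8]. Polynomial bounds for other structured sums appear in [9]. These works count zeros regardless of the amplitude between them, whereas (3) also determines the dependence on amplitude.

## Appendix B. Elementary Reversal Bounds

### B.1 Proof of Proposition 1

The scores are affine in $b$, which proves the first claim.

For $b>0$, the total variation equals the maximum of $\sum_{j\in J}(P_j(b)-\pi_j)$ over the sets $J=\{j:a_j\ge\theta\}$. The derivative of each such sum is $\operatorname{Cov}_{P(b)}(\mathbf 1_J,a)\ge0$. This proves the second claim.

Finally, $L_b-L_0=\log Z(b)-a_yb$ is convex. The sets where it is at most $\epsilon$ and where it is less than $-\epsilon$ are therefore intervals. Their difference has at most two components. ∎

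### B.2 Zero counting

We use two classical facts.

**(Z)** If the $\alpha_i$ are distinct reals and the $q_i$ are nonzero real polynomials, then $\sum_iq_i(t)e^{\alpha_it}$ has fewer than $\sum_i(1+\deg q_i)$ real zeros [2, Part V, Problem 75].

**(J)** If $\phi$ is entire, $\phi(z_0)\ne0$ and $0<r<R$, then $\phi$ has at most
$$\frac{1}{\log(R/r)}\,\log\frac{\max_{|z-z_0|\le R}|\phi(z)|}{|\phi(z_0)|}$$
zeros in $|z-z_0|\le r$. This follows from Jensen's formula.

Fix points $b_0<\dots<b_N$ witnessing $N\ge1$ reversals, and call them *marked*. Points that work for $B=\infty$ also work for some finite $B$, so assume that $B$ is finite. Put $\gamma=e^{-B}$ and $\bar\epsilon=\epsilon+\gamma/2$. Since $\|D\|\le4$, we have $\bar\epsilon\le4$. Using the bilinear dot product, define
$$Q_{ij}(z)=(\xi_i+z\zeta_i)\cdot(\xi_j+z\zeta_j)-\bar\epsilon^2,\qquad \Psi(z)=\sum_{i,j}\pi_i\pi_jQ_{ij}(z)e^{(a_i+a_j)z}.$$
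On the real line, $\Psi=Z^2(\|D\|^2-\bar\epsilon^2)$. Hence $\Psi$ alternates in sign at the marked points, and
$$|\Psi(b_i)|\ge\tfrac14\gamma^2Z(b_i)^2,\qquad |\Psi(z)|\le20(1+|z|)^2Z(\operatorname{Re}z)^2. \tag{5}$$
An interval containing $n$ marked points contains at least $n-1$ zeros of $\Psi$.

### B.3 Proof of Proposition 3(a)

Fact (Z) gives $N<3\binom{C+1}{2}$. The other bound needs a growth estimate.

**Lemma 5.** *Let $\phi$ be a complex solution of $(\partial-\alpha_1)\cdots(\partial-\alpha_n)\phi=0$, where $|\alpha_i|\le\rho$. Then*
$$\max_{|z|\le3}|\phi|\le e^{K(n+\rho)}\max_{[0,1]}|\phi| .$$

*Proof.* Write $M(r)=\max_{|z|\le r}|\phi|$. Let $E_l(z)$ be the divided difference of $\alpha\mapsto e^{\alpha z}$ at $\alpha_1,\dots,\alpha_{l+1}$. Newton's interpolation formula, applied to each basic solution $z^he^{\alpha_iz}$, gives
$$\phi=\sum_{l<n}\beta_lE_l,\qquad \beta_l=[(\partial-\alpha_1)\cdots(\partial-\alpha_l)\phi](0).$$
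The integral formula for divided differences gives $|E_l(z)|\le|z|^le^{\rho|z|}/l!$. Cauchy's estimate gives
$$|\beta_l|\le\sum_{h\le l}\binom lh\rho^{l-h}h!\,M(3)\le l!\,e^\rho M(3).$$
Consequently $M(4)\le4^ne^{5\rho}M(3)$.

The harmonic measure of the slit in $\{|z|<4\}\setminus[0,1]$ is at least an absolute constant $\theta>0$ on $|z|\le3$. The two-constants theorem [11] therefore gives
$$M(3)\le\big(\max_{[0,1]}|\phi|\big)^\theta M(4)^{1-\theta}.$$
Combining the two inequalities proves the lemma. ∎

Put $\Sigma=\max\{\bar\epsilon,\max_{[0,1]}\|D\|\}$ and $G(z)=\sum_j\pi_je^{a_jz}(\xi_j+z\zeta_j)$. On $[0,1]$ we have $\|G\|\le e^\rho\Sigma$. Apply Lemma 5 with $n=2C$ to $v\cdot G$, for each complex unit vector $v$. This bounds the Hermitian norm of $G$ by $e^{K(C+\rho)}\Sigma$ on $|z|\le3$. Since $\Psi=G\cdot G-\bar\epsilon^2Z^2$, we obtain $|\Psi|\le e^{K(C+\rho)}\Sigma^2$ on that disc.

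If $\max_{[0,1]}\|D\|\ge2\bar\epsilon$, let $b^*$ attain this maximum. Otherwise let $b^*=0$, where $D$ vanishes. In both cases
$$|\Psi(b^*)|\ge\tfrac14e^{-2\rho}\Sigma^2 .$$
Fact (J), with center $b^*$ and radii $1$ and $2$, gives $N\lesssim C+\rho$. ∎

### B.4 Proof of Proposition 3(b)

Put $\psi=\log Z$. This function is convex, and $|\psi'|\le\rho$ on $\mathbb R$.

Suppose first that $\rho\le B$. Apply (J) at $b_0$ with radii $1$ and $R=2+B/\rho$. By (5) and $\rho R\le3B$, the logarithm of the ratio in (J) is $O(B)$. Thus $N\lesssim B/\log(2+B/\rho)$.

Now suppose that $\rho>B$. Divide $[0,1]$ into $M=\lceil\sqrt{\rho/B}\rceil$ intervals of length $r=1/M$. In each interval containing marked points, choose one of them, $b^*$, and put
$$\omega=\psi'(b^*+2r)-\psi'(b^*-2r).$$
Convexity and (5) give
$$|\Psi(z)e^{-2\psi'(b^*)(z-b^*)}|\le320\,Z(b^*)^2e^{4r\omega}\qquad(|z-b^*|\le2r).$$
By (J), the interval contains $O(B+r\omega)$ marked points. The intervals $[b^*-2r,b^*+2r]$ have bounded overlap, so the values of $\omega$ sum to $O(\rho)$. Therefore $N\lesssim MB+\rho/M\lesssim\sqrt{\rho B}$. ∎

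## Appendix C. Reversal Bounds at Finite Resolution

### C.1 Quadratic forms in decaying exponentials

**Lemma 6.** *Let $W\ge1$ and $0\le\lambda_1,\dots,\lambda_k\le\Lambda$. Let*
$$\phi(s)=\sum_{i,j=1}^kq_{ij}(s)e^{-(\lambda_i+\lambda_j)s},$$
*where the $q_{ij}$ are real polynomials of degree at most two. Assume that the absolute values of all their coefficients sum to at most one. If $\phi$ alternates in sign at $n$ points of $[0,1]$, with $|\phi|\ge e^{-W}$ at each, then*
$$n\lesssim\min\{k^2,\ W\log(2+\Lambda/W),\ kW^{2/3}\}.$$

*Proof.* Call the $n$ points marked. The first bound is (Z).

*Second bound.* We have $|\phi(z)|\le9$ when $\operatorname{Re}z\ge0$ and $|z|\le3$. Apply (J) at a marked point $s^*>0$, with radii $s^*/2$ and $s^*$. Taking $s^*$ to be the first marked point in an interval $[s,3s/2]$ shows that this interval contains $O(W)$ marked points. Hence, for $s>0$ and $S\ge1$,
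$$[s,e^Ss]\ \text{contains}\ O(WS)\ \text{marked points}. \tag{6}$$
Put $r=\min\{1,W/\Lambda\}$. Within distance $2r$ of any point of $[0,r]$, we have $|\phi|\le9e^{4W}$. By (J), the interval $[0,r]$ contains $O(W)$ marked points. Applying (6) to $[r,1]$ completes the second bound.

*Third bound.* Put $S=W^{1/3}$ and $I_h=(e^{-(h+1)S},e^{-hS}]$ for $h\ge0$. On $I_h$, call an exponent $\lambda$

- *slow* if $\lambda\le e^{(h-1)S}$;
- *fast* if $\lambda\ge(W+2)e^{(h+1)S}$;
- *intermediate* otherwise.

As $h$ increases, an exponent cannot pass from fast to slow without being intermediate. It is intermediate for at most $3+\log(W+2)/S=O(1)$ values of $h$.

Merge consecutive intervals on which no exponent is intermediate. This partitions $(0,1]$ into $O(k)$ pieces, with a fixed classification on each. If $k_I$ counts the intermediate exponents on a piece $I$, then $\sum_Ik_I\lesssim k$.

On $I$, delete every term containing a fast exponent. This changes $\phi$ by at most $e^{-W-2}$. In each remaining term, the slow exponents contribute a factor $e^{-\sigma s}$ with $0\le\sigma s\le2e^{-S}$. Replace this factor by its Taylor polynomial of degree less than $m=\lceil(W+3)/S\rceil$. The additional error is at most $2e^{-Sm}\le e^{-W-2}$.

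The resulting function has the same signs as $\phi$ at the marked points of $I$. It has at most $k_I^2$ exponentials with coefficients of degree at most two. It has at most $k_I+1$ further exponentials, with coefficients of degree at most $m+1$. By (Z), the number $n_I$ of marked points in $I$ satisfies
$$n_I\le3k_I^2+(k_I+1)(m+2).$$
If $k_I>0$, the piece is a single $I_h$, so (6) also gives $n_I\lesssim WS$. In every case,
$$n_I\lesssim\min\{k_I^2,WS\}+(k_I+1)\frac WS\le k_I\sqrt{WS}+(k_I+1)\frac WS\lesssim(k_I+1)W^{2/3}.$$
Summing over the pieces, and adding one for $s=0$, proves the third bound. ∎

### C.2 Proof of Proposition 3(c)

Put $W=2B+\log(512C)$, so that $W\lesssim B$. Call class $j$ *active* at $b$ if $P_j(b)\ge e^{-W}$. Since $\log P_j$ is concave, each class is active on a closed interval.

**Windows.** Set $t_0=0$. Given $t_i<1$, let $t_{i+1}$ be the largest $t\le1$ such that some class is active throughout $[t_i,t]$. Call such a class the *anchor* of the window $[t_i,t_{i+1}]$. Some class has probability at least $1/C>e^{-W}$ at $t_i$, so $t_{i+1}>t_i$.

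By maximality, no class is active at three breakpoints. Thus the process reaches $1$ after finitely many steps, and each class is active in at most three consecutive windows.

For window $i$, let $\ell_i$ be its length and $n_i$ the number of classes active somewhere in it. Let $\Delta_i$ be the diameter of the set of their slopes $a_j$. Then
$$\sum_in_i\le3C,\qquad\sum_i\Delta_i\le6\rho. \tag{7}$$
To see the second inequality, let $j$ be active at a point of window $i$, and let $j'$ be active at a point of window $i'\ge i+3$. Neither class is active at the other point. So $P_{j'}/P_j$ increases from below one to above one, and $a_j<a_{j'}$. Windows with the same index modulo three therefore have disjoint slope ranges inside $[-\rho,\rho]$.

**Reduction to Lemma 6.** Consider the left half of a window $[t,t+\ell]$ with anchor $c$ and slope diameter $\Delta$. The right half is symmetric. Write $b=t+s\ell/2$ with $0\le s\le1$. Let $\mathcal A$ be the set of classes active somewhere in this half.

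We have $|Q_{ij}|\le32$ on $[0,1]$. Restricting the sum $\Psi/Z^2=\sum_{i,j}P_iP_jQ_{ij}$ to $i,j\in\mathcal A$ therefore changes it by at most $64Ce^{-W}=\gamma^2/8$. By (5), the restricted sum still alternates at the marked points, with modulus at least $\gamma^2/8$.

For $j\in\mathcal A$, the ratio $P_j/P_c$ is at least $e^{-W}$ somewhere in the left half, and it is at most $e^W$ at $t+\ell$. Hence $(a_j-a_c)\ell/2\le2W$, and
$$\lambda_j:=2W-(a_j-a_c)\ell/2\in[0,\ 2W+\ell\Delta/2].$$
Multiplying the restricted sum by $e^{-4Ws}P_c(b)^{-2}$ gives
$$\sum_{i,j\in\mathcal A}\frac{P_i(t)P_j(t)}{P_c(t)^2}\,Q_{ij}(t+s\ell/2)\,e^{-(\lambda_i+\lambda_j)s}.$$
The absolute values of its coefficients sum to at most $41e^{2W}\le e^{3W}$. Its modulus at the marked points is at least $e^{-4W}\gamma^2/8\ge e^{-5W}$. After division by $e^{3W}$, Lemma 6 applies with $8W$ in place of $W$. Putting $x_i=\ell_i\Delta_i/W$, we obtain
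$$N\lesssim\sum_i\min\{n_i^2,\ W\log(2+x_i),\ n_iW^{2/3}\}. \tag{8}$$

**Summation.** The third entry in (8), together with (7), gives $N\lesssim CB^{2/3}$.

For the other bound, put $S=2\log(2+\rho/C^2)\ge1$. A window with $x_i\le e^S$ contributes $O(\min\{n_i^2,WS\})=O(n_i\sqrt{WS})$. These contributions total $O(C\sqrt{WS})$.

If $x_i>e^S$, then $\log(2+x_i)\lesssim x_i^{1/4}\le e^{-S/4}\sqrt{x_i}$. By Cauchy–Schwarz and (7), $\sum_i\sqrt{x_i}\le\sqrt{6\rho/W}$. These windows therefore contribute
$$O\big(e^{-S/4}\sqrt{\rho W}\big)=O(C\sqrt W).$$
Thus $N\lesssim C\sqrt{B\log(2+\rho/C^2)}$. ∎

## Appendix D. Constructions with Many Reversals

### D.1 Realizing a softmax path

A *softmax path* with $n$ terms is a function
$$m(t)=\frac{\sum_{j=1}^nw_je^{\alpha_jt}x_j}{\sum_{j=1}^nw_je^{\alpha_jt}},\qquad w_j>0,\quad x_j\in\mathbb R^q,\quad\|x_j\|\le\tfrac12 .$$

**Lemma 7.** *Let $m$ be such a path, let $\eta>0$, and put $p=\max\{5,q+2\}$.*

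*(i) Suppose that $\rho>0$ and $|\alpha_j|\le\rho/4$ for all $j$. There are a profile and a state in dimension $p$, with $2n$ classes and $\|f\|/\tau=\rho$, such that*
$$\big|\,\|D(b)\|-\|m(b)-m(0)\|\,\big|\le\eta\qquad(0\le b\le1).$$

*(ii) Without a bound on $\|f\|/\tau$, the same holds for the profile $H_\nu$, with $D(b)$ replaced by $D(\theta b)$ for some $\theta\in(0,1]$.*

*Proof.* Give term $j$ two classes, labelled $(j,+)$ and $(j,-)$. Given $f/\tau$, a unit vector $u$ and a radius $r$, the equation $k\mu=ru-f/\tau$ defines a class. Choose the biases so that both classes of term $j$ have base probability proportional to $w_j$. The target is arbitrary.

(i) Take $f/\tau=\rho e_1$ and
$$u_{j,\pm}=\Big(\tfrac12,\ x_j,\ \pm\sqrt{\tfrac34-\|x_j\|^2}\Big),$$
padded with zeros if necessary. Then $k^2=r^2-r\rho+\rho^2$, so $r-k\to\rho/2$ as $r\to\infty$. Choose $2n$ large radii that differ pairwise by more than $\rho$. The intervals $[k,r]$ are then disjoint and longer than $\rho/4$.

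Choose a continuous $H'$, bounded by one and supported in the interiors of these intervals. Make its integral equal to $-\alpha_j$ on each of the two intervals of term $j$. The slopes in (1) are then $\alpha_j$, and every $\zeta$ in (2) vanishes.

As the radii grow, all $A(r)$ tend to one. In this limit the first coordinate of $D$ vanishes, and the signed coordinate cancels within each pair. Thus $D(b)\to(0,m(b)-m(0),0)$ uniformly.

(ii) For small $\theta$, take $f/\tau=\theta^{-2}e_1$, a common radius $r$, and
$$u_{j,\pm}=\Big(-\theta\alpha_j,\ x_j,\ \pm\sqrt{1-\theta^2\alpha_j^2-\|x_j\|^2}\Big).$$
As $r\to\infty$, the slope $H_\nu(k)-H_\nu(r)$ tends to $-u_{j,\pm}\cdot f/\tau=\alpha_j/\theta$. In this limit, (2) gives
$$D(\theta b)=(0,m(b)-m(0),0)+O(\theta)$$
uniformly in $b$, with a constant depending on the path. Choose $\theta$ small and then $r$ large. ∎

### D.2 Proof of Proposition 4(a)

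Put $\theta=\min\{1,\rho/(4n)\}$ and $\delta=(e^\theta-1)/(2n)$, and let
$$q(x)=\prod_{i=0}^{n-1}(x-1-2i\delta)=\sum_{j=0}^nq_jx^j .$$
The roots lie in $[1,e]$, so $\sum_j|q_j|\le4^n$. For $0\le i<n$,
$$|q(1+(2i+1)\delta)|\ge\delta^n(i+1)!\,(n-1-i)!\ge\delta^nn!\,2^{-n}\ge\big(\theta/(4e)\big)^n .$$

Take the scalar path with $w_j=1$, $\alpha_j=j\theta$ and $x_j=q_j/(2\cdot4^n)$, for $0\le j\le n$. Its numerator is a multiple of $q(e^{\theta t})$, so $m(0)=0$. Its denominator is at most $(n+1)e^n$ on $[0,1]$. At the $2n$ points with $e^{\theta t}=1+i\delta$ and $0\le i<2n$, the value $|m|$ is alternately zero and at least $4\gamma$, where $\gamma=(\theta/K)^n$.

Apply Lemma 7(i) with error $\gamma$, and use the budget $\epsilon=\gamma$. This gives at least $n$ reversals at resolution $\log(1/\gamma)\lesssim n\log(2+n/\rho)$. ∎

### D.3 An oscillating sum with two small exponent sets

Let $1\le S\le L$ be integers. Put $d=LS$ and $\beta=dL=d^2/S$, and define
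$$U=\{4\beta e^{i/L}:0\le i<d\},\qquad V=\{0,1,\dots,d-1\}.$$

**Lemma 8.** *There are an absolute constant $T\ge1$ and a function*
$$\phi(t)=\sum_{u\in U,\,v\in V}\phi_{uv}\,e^{-(u+v)t},\qquad\sum_{u,v}|\phi_{uv}|=1,$$
*that alternates in sign at $d^2$ points of $[0,T]$, with modulus at least $e^{-K\beta}$ at each.*

*Proof.* Distinct elements of $U$ differ by at least $4d$. So the $d^2$ sums $\lambda=u+v$ are distinct, and they lie in $[4\beta,5\beta e^S]$. We first show that each of them satisfies
$$\Pi_\lambda:=\prod_{\lambda'\ne\lambda}\frac{\lambda+\lambda'}{|\lambda-\lambda'|}\le e^{K\beta}. \tag{9}$$

The factors with $u'=u$ have product at most
$$\frac{(10\beta e^S)^{d-1}}{v!\,(d-1-v)!}\le\frac{(20\beta e^S)^{d-1}}{(d-1)!}\le(20eLe^S)^d\le e^{KdL},$$
where the last step uses $S\le L$.

Next suppose that $u$ and $u'$ are $h\ge1$ steps apart in $U$. Then $\min\{\lambda,\lambda'\}\le\frac54\min\{u,u'\}$ and $|\lambda-\lambda'|\ge\frac34|u-u'|$. Hence
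$$\frac{\lambda+\lambda'}{|\lambda-\lambda'|}=1+\frac{2\min\{\lambda,\lambda'\}}{|\lambda-\lambda'|}\le1+\frac4{e^{h/L}-1}.$$
There are at most $2d$ factors for each $h$. The logarithm of their total product is therefore at most
$$2dL\int_0^\infty\log\Big(1+\frac4{e^x-1}\Big)\,dx\lesssim\beta .$$
This proves (9).

Müntz's distance formula [4, §4.2] states that, in $L^2(0,\infty)$, the distance from $e^{-\lambda t}$ to the span of the other exponentials is $(\sqrt{2\lambda}\,\Pi_\lambda)^{-1}$. Let $\phi$ be any linear combination of the $d^2$ exponentials with $\sum|\phi_{uv}|=1$. The formula and (9) give $1\le e^{K_0\beta}\|\phi\|_{L^2}$ for an absolute constant $K_0$. Since $|\phi(t)|\le e^{-4\beta t}$,
$$1\le e^{K_0\beta}\Big(\sqrt T\max_{[0,T]}|\phi|+e^{-4\beta T}\Big).$$
Taking $T=K_0+1$ yields $\max_{[0,T]}|\phi|\ge e^{-K\beta}$.

By (Z), the exponentials form a Chebyshev system on $[0,T]$, and so does every subfamily. Approximate one of them uniformly by the other $d^2-1$. By the alternation theorem [4, §3.1], the error of best approximation attains its maximum modulus with alternating signs at $d^2$ points. Normalizing its coefficients gives the required $\phi$. ∎

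### D.4 A softmax path near a sphere

**Lemma 9.** *There is a softmax path with $4d+1$ terms in $\mathbb R^{2d+1}$ and slopes in $[-10\beta e^S,0]$ with the following property. At $d^2$ points of $[0,T]$, its norm is alternately at most $\frac14-\eta$ and at least $\frac14+\eta$, where $\eta=e^{-K\beta}$.*

*Proof.* Let $X(t)\in\mathbb R^{2d}$ list the functions $e^{-ut}$ for $u\in U$ and $e^{-vt}$ for $v\in V$. The function in Lemma 8 is $\phi=X^\top E_0X$ for a symmetric matrix with $\|E_0\|\le1/2$.

Put $Y=X+\mathbf 1$. The coordinate of $Y$ belonging to $v=0$ equals $2$. Hence $X=JY$ for a constant matrix $J$ with $\|J\|\le1+\sqrt{2d}/2\le2\sqrt d$. It follows that $\phi=Y^\top EY$, where $E=J^\top E_0J$ has norm at most $2d$. Define
$$\Gamma=\Big(I+\frac E{2d}\Big)^{1/2},\qquad g=\|Y\|^2+1,\qquad\sigma=\frac{(2\Gamma Y,\ \|Y\|^2-1)}{g}.$$
Then $\|\Gamma\|\le\sqrt2$, and (4) gives
$$\|\sigma\|^2=1+\frac{2\phi}{d\,g^2}. \tag{10}$$

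The denominator and numerator of $\sigma$ expand as
$$g=(2d+1)+\sum_i2X_i+\sum_iX_i^2,$$
$$g\sigma=(2\Gamma\mathbf 1,\,2d-1)+\sum_i2X_i\,(\Gamma e_i,1)+\sum_iX_i^2\,(0,1).$$
Thus $\sigma$ is an average, with positive exponential weights, of the vectors $(2\Gamma\mathbf 1,2d-1)/(2d+1)$, $(\Gamma e_i,1)$ and $(0,1)$. Each has norm at most $2$. So $\sigma/4$ is a softmax path with the stated number of terms and slopes.

For $t\ge0$ we have $g\le9d$. By (10), $\|\sigma\|-1$ has the sign of $\phi$ and modulus at least $2|\phi|/(243d^3)$. Lemma 8 completes the proof. ∎

### D.5 Proof of Proposition 4(b)

First let $M\ge1$ be an integer, and let $d=LS\ge2$ be as in Appendix D.3. We combine $M+1$ copies of the path in Lemma 9, indexed by $l=0,\dots,M$. In copy $l$, replace $t$ by $t-4Tl$ and multiply every weight by
$$\exp\Big[\kappa\Big(\frac{lt}{4T}-\frac{l^2}2\Big)\Big].$$
In copy $0$, also replace every vector by zero. Let $m$ be the softmax path formed from all these terms.

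Suppose that $t\in[4Tl,4Tl+T]$ and $h=|l'-l|\ge1$. The ratio of the multiplier of copy $l'$ to that of copy $l$ is at most $e^{-\kappa(h^2-h/2)/2}\le e^{-\kappa h/4}$. Also $|(\log g)'|\le10\beta e^S$ on $\mathbb R$. The ratio of the total weights of the two copies is therefore at most
$$\exp\big[-h(\kappa/4-40T\beta e^S)\big].$$
Choose $\kappa=K\beta e^S$ large enough that these ratios sum, over $l'\ne l$, to at most $\eta/4$.

All vectors lie in a ball of diameter one. Hence $m$ is within $\eta/4$ of copy $l$ on $[4Tl,4Tl+T]$. In particular, $\|m(0)\|\le\eta/4$. For each $l\ge1$, that interval contains $d^2$ points at which $\|m(t)-m(0)\|$ is alternately at most $\frac14-\frac\eta2$ and at least $\frac14+\frac\eta2$.

Substitute $t=4T(M+1)b$. All these points now lie in $[0,1]$, and the slopes have modulus $O(M^2\beta e^S)$. Apply either part of Lemma 7 with error $\eta/4$. The resulting state has $O(Md)$ classes and dimension $O(d)$. It has at least $M(d^2-1)\ge Md^2/2$ reversals at budget $1/4$ and resolution $O(\beta)=O(d^2/S)$. In part (i), its feature scale is $O(M^2\beta e^S)=O(M^2d^2e^S)$.

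For real parameters, use the integers $\lceil M\rceil$, $\lceil S\rceil$ and $L=\lceil d/S\rceil+1$. The hypothesis $S\le\sqrt d$ ensures $\lceil S\rceil\le L$. The number of reversals does not decrease, and the other quantities grow by bounded factors. ∎

## Appendix E. Proof of the Reversal Law

Let $\Theta$ denote the minimum in (3), and put $B_\rho=B/\log(2+B/\rho)$. Every entry of $\Theta$ is bounded below by a positive absolute constant. Proposition 3 therefore gives $1+N\lesssim\Theta$.

For the lower bound, apply Proposition 4(a) with $n=\lfloor c\min\{C,B_\rho\}\rfloor$ for a small absolute constant $c$, whenever this integer is positive. This gives
$$1+N\gtrsim\min\{C,B_\rho\}. \tag{11}$$
If $C$ is bounded, so is $\Theta$. If $\rho$ is bounded, then $\Theta\lesssim\min\{C,B_\rho\}$ and (11) suffices.

We may therefore assume that $C$, $\rho$ and $B\ge1+\log C$ all exceed a large absolute constant. Dividing the three parameters by a constant changes $\Theta$ by a bounded factor. So we may ignore the constant $K$ in Proposition 4(b).

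**The case $\rho\le C^2$.** Take $S=1$, $d=\sqrt{\min\{B,\rho\}}$ and $M=\sqrt\rho/d$. Then $Md\le C$, $M^2d^2=\rho$ and $d^2\le B$. Hence
$$N\gtrsim\sqrt{\rho\min\{B,\rho\}} .$$
If $B\le\rho$, this is at least a constant times the last entry of (3). If $B>\rho$, then $\sqrt{\rho B}\lesssim B_\rho$, and (11) gives
$$\Theta\lesssim\min\{C+\rho,B_\rho\}\le\rho+\min\{C,B_\rho\}\lesssim1+N .$$

**The case $\rho>C^2$.** Take
$$S=\min\{1+\log(\rho/C^2),\ B^{1/3},\ \sqrt C\},\qquad d=\min\{C,\sqrt{BS}\},\qquad M=C/d .$$
The inequalities $S^2\le C$ and $S^3\le B$ give $S\le\sqrt d$. Moreover $Md=C$, $M^2d^2e^S\le e\rho$ and $d^2/S\le B$. Hence
$$N\gtrsim Cd=\min\{C^2,C\sqrt{BS}\}.$$
If $S=\sqrt C$, then $BS\ge C^2$ and the bound is $C^2$. The other two values of $S$ make $C\sqrt{BS}$ comparable to the fourth and third entries of (3), respectively. Thus $N\gtrsim\Theta$, which proves (3).

For fixed $C$ and $\rho$, the last three entries of (3) tend to infinity with $B$. Together with Proposition 3(a), this gives the law at unlimited resolution.

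For fixed $C$ and $B$, only $C^2$ and $CB^{2/3}$ remain finite as $\rho\to\infty$. In this limit the lower bound uses only Proposition 4(b), which is available with $H=H_\nu$ and $\epsilon=1/4$. ∎
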